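# On the Learnability of Monotone-Gate Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and History

We determine the boolean gates for which the output distributions of constant-depth circuits can be learned. The model is that of Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [18]. An unknown circuit is fed uniformly random bits, and the learner sees only its outputs. The learner must produce a *generator*, that is, a circuit of its own with nearly the same output distribution. Kearns et al. gave polynomial-time algorithms for a layer of OR gates of small fan-in and for a layer of parity gates. Both families are closed under composition, so these algorithms handle any constant depth. We ask whether any other gates behave as well.

The obvious candidates are the monotone gates. The algorithm for OR gates relies on the fact that gates sharing an input are visibly correlated, and this is true of all monotone gates of constant fan-in. Such correlations prevent a monotone function from being a pseudorandom generator [14]. They also drive the learning algorithm of Bresler, Koehler and Moitra for ferromagnetic restricted Boltzmann machines [9].

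We show that monotonicity is nevertheless not enough. Under the Noisy Parity Assumption of [18], one layer of monotone gates of fan-in five cannot be learned with a generator, even by a learner who is told which inputs feed each gate. Each gate we use is an OR of at most three ANDs of at most three inputs. Thus the exactly learnable OR-gate distributions become intractable when a single layer of AND gates is placed before them. Under a subexponential form of the assumption, hardness persists for fan-in six and constant *fan-out*.

We then prove, without any assumption, that monotone gates of fan-in eight are as hard to learn as arbitrary polynomial-size branching programs. The same construction turns any one-way function computable in logarithmic space into one whose output bits are monotone functions of eight input bits.

These results lead to a complete answer to our question. If the gates of a finite basis are all disjunctions, all conjunctions, or all affine, then circuits of any constant depth over that basis are exactly learnable. For every other basis, some constant depth is already as hard as branching programs. Up to complementation, the two algorithms of [18] therefore cover all the learnable bases, provided the Noisy Parity Assumption holds.

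Kearns et al. proved hardness with a generator for general polynomial-size circuits, using pseudorandom functions; see also [22]. Signatures have been used to the same end for uniform distributions on satisfying assignments [12], and there are cryptographic hardness results for Ising models [21]. Chen, Li and Li [10] give statistical query lower bounds for shallow ReLU generators. The closest earlier work is that of Applebaum, Ishai and Kushilevitz [2, 3]. Their randomized encodings, combined with the argument of [18], give hardness for *unrestricted* gates of constant fan-in, but they depend on masking by exclusive-or. On the monotone side, Goldreich and Izsak [14] construct one-way functions with monotone circuits of polynomial size. We know of no earlier hardness result for monotone generators of constant fan-in.

Our constructions use von Neumann's extraction of a fair bit from a pair of bits [23], together with slice functions [5]. The difficulty is that at constant fan-in each such device fails with constant probability. We arrange that every failure is visible and discloses nothing, so that failures can be overcome by repetition. The hybrid argument in Section 4.1 is of the kind used for authentication by Kiltz et al. [19]. Authentication is impossible with constant input locality [4], and Section 4.2 argues differently. It plants a short parity check in a random code of small dimension, an idea due to Yu and Zhang [24] and to Christ and Gunn [11], and uses the failures of the gates to hide that check from the sample.

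## 2 Preliminaries

Logarithms are to base 2, $KL$ denotes Kullback-Leibler divergence, and *distance* means total variation distance. We identify a circuit with its output distribution on uniform inputs. Our constructions have a size parameter $\lambda$, and a quantity is *negligible* if it is at most $\mathrm{poly}(n,\lambda)2^{-\Omega(\lambda)}$. We simulate biased coins to within negligible error without comment.

**Definition 1** ([18]) *A class $\mathcal D_n$ of distributions over $\{0,1\}^n$ is* efficiently learnable with a generator *if some algorithm, given $\epsilon,\delta$ and independent draws from any $D\in\mathcal D_n$, runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ and with probability $1-\delta$ outputs a circuit $G$ with $KL(D\|G)\le\epsilon$. The class is $\epsilon$-*learnable *if this is achieved in time $\mathrm{poly}(n,1/\delta)$ for a fixed $\epsilon=\epsilon(n)$, and* exactly learnable *if it is achieved for $\epsilon=0$.*

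**Definition 2** *The class $MON_n^k$ consists of the distributions generated by one layer of $n$ nonconstant monotone gates of fan-in at most $k$. In the subclass $MON_n^{k,\Delta}$, each input feeds at most $\Delta$ gates. For a fixed polynomial size bound, $BP_n$ consists of the distributions generated by $n$ branching programs of that size reading a common random string.*

If $KL(C\|G)\le\epsilon$ and $F$ is any set with $C[F]\ge1/2$, then data processing gives $\epsilon\ge\frac12\log(1/G[F])-1$. Hence
$$G[F]\ge 2^{-2\epsilon-2}.\tag{1}$$

Efficient learning in divergence is equivalent to efficient learning in distance. One direction is Pinsker's inequality. For the other, let $G$ be within distance $\gamma\le1/2$ of $D$, let $G'$ be $G$ mixed with weight $\gamma$ of the uniform distribution, and put $\beta=\sqrt{2\gamma}$. The points where $D>(1+\beta)G'$ have mass at most $2\beta$ under $D$, and $G'\ge\gamma2^{-n}$ everywhere. Thus $KL(D\|G')\le2\beta(n+1+\log(1/\gamma))$.

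**Definition 3** *The class $\mathcal D$* reduces to *$\mathcal C$ if there are randomized algorithms SIM and DEC, running in time $\mathrm{poly}(n,\lambda)$, with the following property. For every $D\in\mathcal D_n$ and every large $\lambda$ there is a $C\in\mathcal C$ such that the output of SIM, given draws from $D$, is within negligible distance of $C$, and the output of DEC, given draws from $C$, is within negligible distance of $D$.*

**Lemma 1** *If $\mathcal D$ reduces to $\mathcal C$ and $\mathcal C$ is efficiently learnable with a generator, then so is $\mathcal D$.*

**Proof:** Suppose DEC makes $q$ draws and we want distance $\gamma$. Run the learner for $\mathcal C$ on outputs of SIM, asking for distance $\gamma/2q$ and failure probability $\delta/2$. Return DEC composed with its hypothesis. If $\lambda$ is a large enough constant multiple of $n/(\gamma\delta)$, the learner makes $\mathrm{poly}(\lambda)$ draws, and all the negligible errors sum to less than $\min(\gamma,\delta)/2$. □(Lemma 1)

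## 3 Computing Parities with Monotone Gates

In this section we show how monotone gates can publish chosen parities of hidden bits and nothing else about those bits.

An input bit is *exposed* if it is also an output. A *pair* $P=(p,p')$ consists of two input bits. Its *type* is $p+p'\in\{0,1,2\}$, and it is *live* if its type is 1 and *dead* otherwise. A pair is *exposed* if $p\wedge p'$ and $p\vee p'$ are outputs; these reveal exactly its type. We think of each pair as having a uniform *spin* $\sigma(P)\in\{0,1\}$, independent of its type. A live pair equals $(\sigma(P),1-\sigma(P))$, and a dead pair ignores its spin.

Write $\bar P=(p',p)$, and for pairs $P$ and $Q=(q,q')$ define
$$\mathrm{link}(P,Q)=(p\wedge q')\vee(p'\wedge q).$$
If both pairs are live, this equals $\sigma(P)\oplus\sigma(Q)$. Otherwise it depends only on their types. In all cases $\mathrm{link}(\bar P,\bar Q)=\mathrm{link}(P,Q)$.

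Fix a constant-degree graph $\Gamma$ on $\{1,\dots,\lambda\}$ in which any two disjoint sets of at least $\lambda/100$ vertices are joined by an edge. Explicit expanders [1] have this property by the expander mixing lemma. In any induced subgraph of $\Gamma$, fewer than $3\lambda/100$ vertices lie outside a largest component, since otherwise the components could be divided into two groups of at least $\lambda/100$ vertices each.

A *bundle* $W$ consists of $\lambda$ exposed pairs, with a link gate for each edge of $\Gamma$. Its *core* is the largest component formed by its live pairs, with ties broken by a fixed rule. Its spin $\sigma(W)$ is the spin of the first pair in the core, or of the first pair of $W$ if none is live. The *offset* of a pair $P$ in $W$ is $\sigma(P)\oplus\sigma(W)$. The bundle spins are independent uniform bits, and they are independent of all types and offsets.

An *equation* is an expression
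$$\phi\oplus\sigma(W_1)\oplus\cdots\oplus\sigma(W_r),$$
where $W_1,\dots,W_r$ are distinct bundles, $1\le r\le3$, and $\phi$ is a constant or a function of a few exposed pairs outside the bundles. Its $k$th *copy* is obtained by replacing each bundle by its $k$th pair. The copy therefore equals the value of the equation plus $r$ offsets.

We implement each copy as follows. Let $\psi(x)$ be the function of the $\ell$ input bits involved that equals the copy if its $r$ bundle pairs are live, and is 0 otherwise. For each $0<w<\ell$ we output the *slice gate*
$$\psi_w(x)=\begin{cases}0&\text{if }|x|<w,\\ \psi(x)&\text{if }|x|=w,\\ 1&\text{if }|x|>w,\end{cases}$$
where $|x|$ is the Hamming weight. These gates are monotone and nonconstant.

When $r=2$ and $\phi$ is constant, an equation may instead be *switched* by an exposed bit $c$. For a copy on pairs $P,Q$, let $L$ be $\mathrm{link}(P,Q)$ if $\phi=0$ and $\mathrm{link}(P,\bar Q)$ if $\phi=1$. To make the equation *active* when $c=0$ we output $L\vee c$, and to make it active when $c=1$ we output $L\wedge c$. Unswitched equations are always active.

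The *layout* of a circuit built from these parts is its entire description except for the functions $\phi$. The types are *good* if, for every equation, some index $k$ lies in the cores of all its bundles.

**Lemma 2** *In a polynomial-size circuit of this kind, the types are good except with negligible probability. Given only the layout, one can in polynomial time*

*(a) compute all outputs from the exposed bits, the types, the offsets and the values of the active equations;*

*(b) compute from the outputs the offsets of all core pairs and, whenever the types are good, the values of all active equations.*

**Proof:** An index is live in all the bundles of an equation with probability at least $1/8$. By a Chernoff bound, there are at least $\lambda/10$ such indices except with negligible probability. Fewer than $9\lambda/100$ of them miss one of the cores. A union bound over the equations proves the first claim.

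For (a), links within a bundle are determined by the types and offsets. For a slice gate, the types give $|x|$. They also tell us whether $\psi(x)$ is 0 or the value of the copy. A switched gate is constant if its equation is inactive. Otherwise it equals the copy if both pairs are live, and a function of the types that does not involve $\phi$ if one is dead.

For (b), the links along a spanning tree of a core give its offsets. For each active equation, read a copy whose pairs all lie in the cores, and subtract their offsets. □(Lemma 2)

## 4 Hardness Results

We use the assumption of [18], and in Section 4.2 a stronger form of it that has also been used in cryptography [11, 24]. The fastest known algorithm for the problem takes time $2^{O(d/\log d)}$ [7].

**Conjecture 3** *(Noisy Parity Assumption) For some constant $\eta<1/2$, parities of $d$ variables cannot be learned in time $\mathrm{poly}(d)$ from uniform examples whose labels are flipped independently with probability $\eta$.*

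**Conjecture 4** *(Strong Noisy Parity Assumption) The same holds for time $2^{O(\sqrt d)}$.*

We need the standard reduction from learning to distinguishing [6, 17]. If an algorithm running in time $T$ distinguishes noisy examples of a random parity from uniformly labeled examples with advantage $\alpha$, then parities of the same dimension can be learned at the same noise rate in time $\mathrm{poly}(T,d,1/\alpha)$.

More noise only makes learning harder, so we take $1-2\eta=3^{-h}$ for an integer constant $h\ge1$. Put $\rho=8^{-h}/4$. A *noisy copy* of $z\in\{0,1\}^\lambda$ is a word $y\in\{0,1,\bot\}^\lambda$ with independent coordinates, where $y_i=\bot$ with probability $1-\rho$, and otherwise $y_i$ is $z_i$ flipped with probability $\eta$. The *support* of $y$ is $\{i:y_i\ne\bot\}$, and
$$\mathrm{corr}(y,z)=\frac1\lambda\sum_{i:\,y_i\neq\bot}(-1)^{y_i\oplus z_i}.$$

Consider a circuit as in Section 3 in which every $\phi$ is constant. Let $z\in\{0,1\}^\lambda$ be a function of its exposed bits and bundle spins. We say that the circuit *holds* $z$ in distinct bundles $Z_1,\dots,Z_\lambda$ if two conditions are met:

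1. Given $z$ and the exposed bits, the values of the active equations are independent and uniform.
2. Each $\sigma(Z_i)\oplus z_i$ is efficiently computable from these values, the exposed bits and the layout.

The next lemma lets such a circuit release $z$ with noise.

**Lemma 5** *A circuit holding $z$ can be extended by monotone gates of fan-in at most five so that the following can be done in polynomial time, given the layout.*

*(a) From the exposed bits and a noisy copy of $z$, one can sample the outputs to within negligible distance.*

*(b) From the outputs one can compute a word $y^*$ with $\mathrm{corr}(y^*,z)\ge3\rho^2$, except with negligible probability. The support of $y^*$ lies in a random set that contains each index independently with probability $\rho$.*

*The extension does not depend on the $\phi$, and adds at most an absolute constant to the fan-out of any input.*

**Proof:** A *probe* on an exposed pair $P_0$ uses new exposed pairs $P_1,\dots,P_g$, where $g=3h+1$. For $1\le k\le h$ it also uses a new pair $U_k$ and new bits $c_k,c_k'$, none of them exposed, and it outputs
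$$o_k=\mathrm{link}(P_{k-1},U_k)\wedge c_k,\qquad o_k'=\mathrm{link}(P_k,U_k)\wedge c_k'.$$
For $h<k\le g$ it outputs $\mathrm{link}(P_{k-1},P_k)$. Finally it outputs the first bit of $P_g$. The probe is *live* if $P_0,\dots,P_g$ are all live, which has probability $2^{-g-1}=\rho$.

If the probe is not live, its outputs are independent of $\sigma(P_0)$. This is clear if $P_0$ is dead. Otherwise, swap the two bits of every pair that precedes the first dead $P_k$ along the chain of links. This flips $\sigma(P_0)$ and changes no output of the probe.

Suppose the probe is live, and let $d_k=\sigma(P_{k-1})\oplus\sigma(P_k)$. A live pair selects one bit of $U_k$ according to its spin. So $(o_k,o'_k)$ takes the values $00,01,10,11$ with probabilities $(10,2,2,2)/16$ if $d_k=0$, and $(9,3,3,1)/16$ if $d_k=1$. In both cases the probability is
$$q(o_k,o'_k)+(-1)^{d_k\oplus o_k\oplus o'_k}/32,\qquad\text{where } q=(19,5,5,3)/32 .$$
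The remaining outputs are equivalent to $\xi=\sigma(P_h)$ together with the independent uniform spins of $P_{h+1},\dots,P_g$. Define the *guess* $b=\xi\oplus\bigoplus_k(o_k\oplus o_k')$. Given $\sigma(P_0)=x$, we sum over the $d_1,\dots,d_h$ of parity $x\oplus\xi$ and find that the outcome $(\xi,o,o')$ has probability
$$\frac12\Big(\prod_{k=1}^h q(o_k,o_k')+(-1)^{b\oplus x}\,32^{-h}\Big).\tag{2}$$

This has two consequences. First, $\mathbf E[(-1)^{b\oplus x}]=8^{-h}=4\rho$. Second, (2) can be sampled from a bit $x'$ equal to $x$ flipped with probability $\eta$. To do so, use (2) with $x'$ in place of $x$ and $(3/32)^h$ in place of $32^{-h}$. The result is a distribution because $q\ge3/32$, and its average over the flip is (2).

Now attach a probe to the $i$th pair of $Z_i$, for each $i$. The spin of that pair is $z_i\oplus\tau_i$, where $\tau_i$ is computable from its offset, the equation values and the exposed bits.

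For (a), let $y$ be the noisy copy. Draw the types conditioned on the set of live probes being the support of $y$. These two random sets have the same distribution, and both are independent of $z$ and the exposed bits. Draw the offsets and uniform equation values, and apply Lemma 2(a). Simulate each live probe from $y_i\oplus\tau_i$, and every other probe from an arbitrary spin.

For (b), apply Lemma 2(b). If the $i$th probe is live and the probed pair is in the core, let $y_i^*$ be the guess plus $\tau_i$. Otherwise let $y_i^*=\bot$. (If the types are not good, erase everything.) For good types, the $i$th term of the correlation is a function of the inputs of $Z_i$ and its probe alone, and these functions are independent. A core has expected size at least $\lambda/2-3\lambda/100$. The average of their expectations is therefore at least $0.47\cdot2\rho\cdot4\rho=3.76\rho^2$, and Hoeffding's inequality completes the proof. □(Lemma 5)

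### 4.1 Hardness of Learning Monotone Gates of Fan-In Five

**Theorem 6** *Under the Noisy Parity Assumption, $MON_n^5$ is not $\epsilon$-learnable with a generator for any $\epsilon=O(\log n)$, even if the learner is given the set of inputs of every gate.*

**Proof:** The target is indexed by matrices $S_{\ell,b}\in\mathbb F_2^{\lambda\times\lambda}$ for $1\le\ell\le\lambda$ and $b\in\{0,1\}$. It has exposed bits $v,a\in\{0,1\}^\lambda$, and it will hold
$$z=S(v)a,\qquad\text{where } S(v)=\sum_\ell S_{\ell,v_\ell}.$$

For each row $i$ we build a chain of bundles. The spin of the first bundle is an equation by itself; its slice gates simply copy the first bit of each pair. The chain then takes one step for each $(\ell,j)\in\{1,\dots,\lambda\}^2$. A step leads from the current bundle $X$ to a new bundle $X'$. It uses a new auxiliary bundle $Y$ and four switched equations:
$$\begin{array}{ll}
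\sigma(X)\oplus\sigma(X'),&\text{active if }a_j=0;\\
\sigma(X)\oplus\sigma(Y),&\text{active if }a_j=1;\\
S_{\ell,b}[i,j]\oplus\sigma(Y)\oplus\sigma(X'),&\text{active if }v_\ell=b\quad(b=0,1).
\end{array}$$
Exactly two of these are active. Given $\sigma(X)$, their values are in bijection with $(\sigma(Y),\sigma(X'))$. Moreover, $\sigma(X)\oplus\sigma(X')$ equals $S_{\ell,v_\ell}[i,j]\,a_j$ plus a sum of these values that is determined by $a_j$. Hence the circuit holds $z$ in the last bundles of the chains.

Extend the circuit by Lemma 5 and call the result $C$. It has $n=\mathrm{poly}(\lambda)$ gates of fan-in at most five, and its layout does not depend on the matrices.

Suppose a learner exists, and let $m=\mathrm{poly}(\lambda)$ bound its sample size for $\delta=1/2$. Choose the matrices uniformly. Take $m$ independent *records* $(v,a,y)$, where $v,a$ are uniform and $y$ is a noisy copy of $S(v)a$. Let $t=\lceil\log4m\rceil$. Call $(v^*,a^*,y^*)$ a *forgery* if

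- $a^*\ne0$,
- no record has the same first $t$ bits of $v$ as $v^*$, and
- $\mathrm{corr}(y^*,S(v^*)a^*)\ge3\rho^2$.

Whatever the records are, Lemma 5(b) decodes a new draw from $C$ to a forgery with probability at least $1/2$. Now convert the records into draws from $C$ by Lemma 5(a), run the learner, and decode one output of its hypothesis. By (1), this produces a forgery with probability $\gamma\ge1/\mathrm{poly}(\lambda)$.

Choose $\pi\in\{0,1\}^t$ uniformly and independently. Say that the procedure *wins* if it produces a forgery in which $v^*$ begins with $\pi$. It wins with probability $\gamma2^{-t}$. Winning can be checked without the matrices $S_{\ell,1-\pi_\ell}$ for $\ell\le t$.

For $0\le k\le t$, define experiment $k$ by replacing the unerased bits of $y$ with uniform bits in every record whose $v$ differs from $\pi$ within the first $k$ positions. In experiment $k-1$, the matrix $S_{k,1-\pi_k}$ is used only by the records whose first difference is at position $k$. Given the other matrices, those records can be built from noisy examples of its $\lambda$ rows. Replacing the labels of these examples with uniform ones, one row at a time, leads to experiment $k$.

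In experiment $t$, a win requires that no record begin with $\pi$, and in that case the records are independent of all the matrices. For $a^*\neq0$ the vector $S(v^*)a^*$ is then uniform and independent of $y^*$. By Hoeffding's inequality the winning probability is negligible.

A randomly chosen one of the $t\lambda$ replacement steps thus distinguishes noisy parities from uniform labels with advantage $1/\mathrm{poly}(\lambda)$, for all large $\lambda$. This contradicts the assumption. □(Theorem 6)

### 4.2 Hardness of Learning Monotone Gates with Bounded Fan-Out

In the circuit above, each exposed bit controls many gates. We now do without exposed bits altogether.

**Theorem 7** *There is an absolute constant $\Delta$ such that, under the Strong Noisy Parity Assumption, $MON_n^{6,\Delta}$ is not $\epsilon$-learnable with a generator for any $\epsilon=O(\log n)$.*

**Proof:** Given a dimension $d$, let $\lambda=2^{\lceil\sqrt d\,\rceil}$. The target is indexed by a matrix $M\in\mathbb F_2^{\lambda\times d}$, which the learner may know, and a vector $s\in\mathbb F_2^\lambda$. For $1\le i\le\lambda$ it has bundles $A_{i,1},\dots,A_{i,d}$ and $W_{i,0},\dots,W_{i,d}$. Its equations are
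$$\begin{array}{ll}
\sigma(A_{i-1,j})\oplus\sigma(A_{i,j})&(i\ge2,\ 1\le j\le d),\\
s_i\oplus\sigma(W_{i,0}),&\\
\sigma(W_{i,j-1})\oplus\sigma(W_{i,j})\oplus M_{ij}\,\sigma(A_{i,j})&(1\le j\le d).
\end{array}$$
Let $a_j=\sigma(A_{1,j})$. The bundle spins are in bijection with the vector $a$ together with the equation values. Also, $\sigma(W_{i,d})$ equals $(Ma\oplus s)_i$ plus a sum of equation values determined by $M$. So the circuit holds $z=Ma\oplus s$, where $a$ is uniform and hidden. Extend it by Lemma 5. The fan-in is at most six. Each bundle occurs in at most three equations, so the fan-out is bounded by an absolute constant. The layout depends only on $M$.

Suppose a learner exists, with sample size $m=\mathrm{poly}(\lambda)$; we may assume $m\ge1$. Choose $M$ and $s$ uniformly. Take $m$ records, each a noisy copy of $Ma\oplus s$ for a new uniform $a$, and let $V_1,\dots,V_m$ be their supports. Call a word $y^*$ with support $V^*$ *fresh* if $|V^*\cap V_j|\le2\rho^2\lambda$ for every $j$. Call it a *forgery* if it is fresh and $\mathrm{corr}(y^*,Ma\oplus s)\ge3\rho^2$ for some $a$.

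Except with negligible probability, every $|V_j|$ is at most $1.5\rho\lambda$. In that case, by Lemma 5(b) and a Chernoff bound, a new draw from the target decodes to a forgery with probability at least $1/2$. As before, Lemma 5(a) and (1) give a polynomial-time procedure that takes $M$ and the records and outputs a forgery $y^*$ with probability $\gamma\ge1/\mathrm{poly}(\lambda)$.

This time we have no efficient way to recognize a forgery, since that would require finding $a$. We detect forgeries statistically instead.

For $f:\{1,\dots,\lambda\}\to[-1,1]$ put
$$\hat f(a)=\frac1\lambda\sum_if(i)(-1)^{(Ma)_i}.$$
Let $I=(i_1,\dots,i_t)$ be independent uniform indices. Let $J$ be the set of indices occurring in $I$ an odd number of times, and let $M_J$ be the sum of the corresponding rows of $M$. Expanding the power gives
$$\sum_a\hat f(a)^t=\mathbf E_I\Big[2^d\,\mathbf 1[M_J=0]\prod_{k=1}^tf(i_k)\Big].\tag{3}$$

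Let $\chi(i)=(-1)^{y_i^*\oplus s_i}$ on $V^*$ and $\chi(i)=0$ elsewhere, so that $\hat\chi(a)=\mathrm{corr}(y^*,Ma\oplus s)$. Define $R=\prod_k\chi(i_k)$ if $y^*$ is fresh and $J$ is contained in no $V_j$, and $R=0$ otherwise.

**Lemma 8** *For a suitable even $t=O(\log\lambda)$, we have $\mathbf E\big[2^d\,\mathbf 1[M_J=0]\,R\big]\ge1/\mathrm{poly}(\lambda)$.*

**Proof:** Suppose first that the condition on $J$ is dropped from the definition of $R$. By (3), the expectation becomes $\mathbf E\big[\mathbf 1[y^*\text{ fresh}]\sum_a\hat\chi(a)^t\big]$. All terms are nonnegative because $t$ is even, so this is at least $\gamma(3\rho^2)^t$. It remains to bound the contribution of the tuples with $J\subseteq V_j$ for some $j$.

Let $t_0=4\log\lambda$, and let $K(M)$ be the right side of (3) for $f=1$ and tuples of length $t_0$. By (3), $\sum_a\hat f(a)^{t_0}\le K(M)$ for every $f$. For nonempty $J$ we have $\Pr_M[M_J=0]=2^{-d}$. If $J$ is empty, the $t_0$ indices can be matched into equal pairs, and for large $\lambda$ this has probability at most $(t_0/\lambda)^{t_0/2}\le2^{-d}$. Hence $\mathbf E[K(M)]\le2$.

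Fix $M$, the records, a fresh $y^*$ and an index $j$. Let $f$ be 1 on $V^*\cap V_j$, an independent random sign at each point of $V^*\setminus V_j$, and 0 elsewhere. Then $\mathbf E_f\prod_kf(i_k)$ is the indicator that every $i_k$ lies in $V^*$ and $J\subseteq V_j$. By (3), the tuples with $J\subseteq V_j$ therefore contribute in absolute value at most
$$\mathbf E_f\sum_a\hat f(a)^t\le K(M)\;\mathbf E_f\max_a|\hat f(a)|^{t-t_0}$$
for even $t\ge t_0$. By freshness, Hoeffding's inequality and a union bound over the $2^d$ vectors $a$, we have $\max_a|\hat f(a)|\le2.4\rho^2$ except with negligible probability.

Summing over $j$, the expectation in the lemma is at least
$$\gamma(3\rho^2)^t-2m(2.4\rho^2)^{t-t_0}$$
minus a negligible term. Choose an even $t\ge t_0$ with $2m(2.4\rho^2)^{-t_0}(0.8)^t\le\gamma/2$. We can take $t=O(\log\lambda)$, and the displayed bound is then at least $(\gamma/2)(3\rho^2)^t\ge1/\mathrm{poly}(\lambda)$. □(Lemma 8)

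If $J$ is empty then $R=0$. For nonempty $J$, the factor $2^d\,\mathbf 1[M_J=0]$ is the density of a uniform matrix conditioned on $M_J=0$. So Lemma 8 says that $\mathbf E[R]\ge1/\mathrm{poly}(\lambda)$ in the following polynomial-time experiment.

1. Draw $I$ and the supports $V_1,\dots,V_m$. If some $V_j$ contains $J$, stop with $R=0$.
2. Draw $s$, and draw $M$ subject to $M_J=0$.
3. Complete the records, run the procedure, and compute $R$.

Since $V_j$ does not contain $J$, the rows of $M$ indexed by $V_j$ are independent and uniform, and the other rows are easily sampled given them. These rows, labeled by the $j$th record plus $s$, are therefore noisy examples of a random parity in dimension $d$. That parity is used nowhere else in the experiment.

Replace the unerased bits of the records with uniform bits, one record at a time. At the end $y^*$ is independent of $s$. Then $R$ is the uniform sign $(-1)^{\sum_{i\in J}s_i}$ times a quantity independent of $s$, so $\mathbf E[R]=0$. Accepting with probability $(1+R)/2$ at a randomly chosen replacement step thus distinguishes noisy parities from uniform labels. The running time and the inverse advantage are both $\mathrm{poly}(\lambda)=2^{O(\sqrt d)}$, which contradicts the assumption. □(Theorem 7)

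## 5 Monotone Gates and Branching Programs

With slightly larger gates, the hardness no longer depends on noisy parities.

**Theorem 9** *For every polynomial size bound, $BP$ reduces to $MON^8$.*

**Proof:** We begin with the encoding of Ishai and Kushilevitz.

**Lemma 10** ([16]; see also [3]) *For each size bound $s$ there are $\mathrm{poly}(s)$-time algorithms $\mathrm{SIM}_0$ and $\mathrm{DEC}_0$ with the following property. Any branching program $f(x)$ of size at most $s$ can be converted in polynomial time to a list $E(x,r)$ of polynomials of degree at most three over $\mathbb F_2$, where the lengths of $E$ and $r$ depend only on $s$. For all $x$ and $r$ we have $\mathrm{DEC}_0(E(x,r))=f(x)$. For every $x$ and uniform $r$, the value $E(x,r)$ is distributed as $\mathrm{SIM}_0(f(x))$.*

Let $D\in BP_n$, padded so that the number of random inputs depends only on $n$. Apply Lemma 10 to each output, with independent $r$. This gives one list $E$ of cubic polynomials. On uniform variables, its value can be sampled from a draw of $D$ and decoded back to that draw, without knowledge of $D$.

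For each variable of $E$, introduce $\lambda$ exposed *data pairs*. The *content* of a data pair is its spin if it is live, and 0 otherwise. Set the variable to the sum of the contents of its pairs. Except with negligible probability every variable has a live pair, and given any such types the variables are independent and uniform.

Let $\mu_1,\dots,\mu_K$ list all products of at most three contents, including the empty product. Each coordinate of $E$ has the form $\sum_j\kappa_j\mu_j$, where only the coefficients $\kappa_j\in\{0,1\}$ depend on $D$. We mask the terms as in [3], using bundles for masks. For this coordinate introduce bundles $T_1,\dots,T_K$ and $W_1,\dots,W_{K-1}$, with the equations
$$\kappa_j\mu_j\oplus\sigma(T_j),\qquad\sigma(W_{j-1})\oplus\sigma(T_j)\oplus\sigma(W_j)\qquad(1\le j\le K),$$
where the terms for $W_0$ and $W_K$ are omitted. Each copy reads at most four pairs, so the circuit lies in $MON^8$. Its layout does not depend on $D$.

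Fix the data pairs. The $2K$ equation values sum to the coordinate of $E$, since each bundle spin occurs twice. All but the last of them are in bijection with the $2K-1$ bundle spins. Hence the values are uniform subject to their sum.

SIM therefore obtains a value of $E$ from a draw of $D$, chooses equation values uniformly with the required sums, draws the types and offsets, and applies Lemma 2(a). DEC applies Lemma 2(b), sums the values belonging to each coordinate, and applies $\mathrm{DEC}_0$. Both have negligible error. □(Theorem 9)

In the following corollary, one-wayness is against polynomial-size circuits.

**Corollary 11** *If some one-way function is computable in logarithmic space, then there is a one-way function each of whose output bits is a monotone function of at most eight input bits. If some one-way function is in $NC^1$, then $MON_n^8$ is not efficiently learnable with a generator.*

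**Proof:** For the first claim, apply the construction above to the one-way function $f$, with $\lambda$ equal to its input length, to obtain a circuit $C$. Given $f(x)$ for uniform $x$, SIM produces a string that is within negligible distance of an output of $C$. Except with negligible probability, this string shows good types and decodes to $f(x)$. Any preimage of it under $C$ has the same types. By Lemmas 2(b) and 10, the data pairs of that preimage encode an $x'$ with $f(x')=f(x)$. So an inverter for $C$ inverts $f$.

For the second claim, by Lemma 1 and Theorem 9 it suffices to show that $BP$ is hard. A one-way function in $NC^1$ yields a pseudorandom generator in $NC^1$ [15]. Every polynomial-time function $F(w)$ then has a randomized encoding in $NC^0$ [2]. This means that $F(w)$ is efficiently recoverable from the encoding, and that the encoding is indistinguishable, even given $w$, from a string sampled efficiently from $F(w)$.

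Take $F(k,x)=(x,f_k(x))$ for a pseudorandom function $f_k$ [13], and hardwire $k$ into the encoding. With $x$ uniform, this defines a distribution in $BP$. Decoding one output of a learned generator gives, with constant probability, a pair $(x,f_k(x))$ for an $x$ outside the sample. This event is efficiently checkable given $k$, so it retains constant probability when the sample is simulated from values of $f_k$. As in [18], this contradicts pseudorandomness. □(Corollary 11)

## 6 Learning Circuits over an Arbitrary Basis

For a finite set $B$ of boolean functions, let $CIRC_n(B,d)$ be the class of distributions generated by circuits over $B$ with $n$ outputs and depth at most $d$. A *disjunction* is a constant or the OR of some of its arguments, and a *conjunction* is defined dually. A function is *affine* if it is a parity or the complement of one.

**Theorem 12** *If the gates in $B$ are all disjunctions, all conjunctions, or all affine, then $CIRC_n(B,d)$ is exactly learnable with a generator for every constant $d$. For every other finite $B$ there is a constant $d$ such that $CIRC_n(B,d)$ is efficiently learnable with a generator if and only if $BP_n$ is, for every polynomial size bound. In this case it is not efficiently learnable if the Noisy Parity Assumption holds or if there is a one-way function in $NC^1$.*

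**Proof:** A constant-depth circuit of disjunctions is a single layer of OR gates of constant fan-in, apart from constant outputs. Every nonconstant output takes each value with constant probability, so the constant outputs are found by sampling. The rest are exactly learnable in polynomial time by Theorem 2 of [18]. Conjunctions are handled by complementing the outputs. For affine gates, adding one fixed observation to all the others leaves a parity distribution, which is exactly learnable by Theorem 8 of [18].

Now suppose that $B$ is of none of these kinds. By Post's classification of closed classes [20] (see [8]), some formula over $B$ computes one of
$$x\vee(y\wedge z),\qquad x\wedge(y\vee z),\qquad \mathrm{MAJ}(x,y,z).$$
We reduce $MON^8$ to constant-depth circuits over each of these three gates. Given $C\in MON^8_n$, write each of its gates as a constant-depth formula over binary AND and OR, without constants.

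For the first gate, add an exposed input $c$. Replace $u\vee w$ by $u\vee(w\wedge w)$, replace $u\wedge w$ by $c\vee(u\wedge w)$, and replace each output $u$ by $c\vee(u\wedge u)$. If $c=0$ the circuit computes $C$, and if $c=1$ all its outputs are 1. The second gate is dual.

For majority, add exposed inputs $c$ and $c'$. Replace $u\wedge w$ by $\mathrm{MAJ}(u,w,c)$, replace $u\vee w$ by $\mathrm{MAJ}(u,w,c')$, and replace each output $u$ by $\mathrm{MAJ}(u,c,c')$. If $c=c'$, all outputs equal $c$. If $(c,c')=(0,1)$, the circuit computes $C$. If $(c,c')=(1,0)$, it computes the dual of $C$, whose output is distributed as the complement of a draw from $C$.

In each case SIM chooses the exposed bits and uses one draw from $C$. DEC makes up to $\lambda$ draws and stops at one whose exposed bits allow it to recover a draw from $C$.

By Lemma 1 and Theorem 9, a learner for $CIRC(B,d)$ with $d$ large enough gives learners for $MON^8$ and for $BP$. The converse holds because $CIRC(B,d)$ is contained in $BP$. The last assertion follows from Theorem 6 and Corollary 11. □(Theorem 12)

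Theorem 12 does not find the least hard depth for each basis. In particular, we do not know whether a single layer of majority gates, or of OR gates with negated inputs, is learnable with a generator. We also leave open monotone gates of fan-in three and four, and whether Theorem 7 holds under the ordinary Noisy Parity Assumption.
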